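\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\HMM}{\mathrm{HMM}}

\begin{document}

\title{\bf Extreme Bandits with a Dominating Arm:\\ The Exact Price of Matching the Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Algorithms for extreme bandits are designed to find a dominating arm, whose expected maximum eventually leads those of all other arms by a factor greater than one. We determine how close a policy can come to the optimal oracle under this assumption. Suppose there are $K$ arms and the factor exceeds $\rho\ge1$. To match what the oracle obtains in $t$ pulls, a policy needs, in the worst case, exactly $\min\{\sigma,\,K-(K-1)/\sigma\}$ times as many pulls, where $\sigma=\max\{1,\log(\rho/(\rho-1))\}$. The lower bound holds even when the dominating arm and its distribution are known, and a distribution-free algorithm attains it. In particular, vanishing regret against the oracle is possible if and only if $\rho\ge e/(e-1)$, and under the dominance assumption alone no policy improves on round robin. We also find the sharp thresholds when the dominating arm has an exponential-like or a polynomial-like tail.
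\end{abstract}

\section{Introduction}
In an \textit{extreme bandit} problem a learner samples sequentially from $K$ distributions, called arms, and is paid the largest reward it has seen \citep{CS05,CV14}. The best possible performance is that of an oracle that knows the distributions. Since the oracle's strategy is hard to describe, algorithms are usually compared with a single arm instead. \citet{BLS21} formulate this comparison without a parametric model. They call an arm \textit{asymptotically dominating} if the ratio of its expected maximum to that of any other arm has a lower limit greater than $1$, and they design the Max-Median algorithm to pull this arm nearly all the time. They prove that its regret vanishes when all arms are exponential-like or all are polynomial-like, and they leave other distributions open.

We ask how far such guarantees can be extended when the comparison is with the oracle. The answer depends on the value of the lower limit, which we call the \textit{margin}.

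\medskip
\noindent\textbf{Applications}: When the arms are randomized search heuristics \citep{CS05} or sampling distributions for hyperparameters \citep{NLB16}, a natural way to compare them is to plot the expected best value against the number of runs. Our results say how far one curve must lie above the others before the remaining methods can be discarded at no asymptotic loss. For smaller gaps they say how the budget should be divided.

\medskip
\noindent\textbf{Related Work}: \textit{Upper bounds.} \citet{CV14} and \citet{ACGS17} treat second order Pareto arms. After \citet{BLS21}, \citet{BRK22} obtained strongly vanishing regret under a growth condition and \textit{tail dominance}, which means that one survival function eventually exceeds the others by a factor greater than one. In all of these models the tails are ordered, and the best arm is then asymptotically as good as the oracle (Lemma~\ref{lem:compare}). The definition of a dominating arm does not order the tails.

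\textit{Lower bounds.} The closest work is that of \citet{NLB16}. They measure regret by the number of pulls a policy needs to catch up with an oracle, and show that every policy can be slower by a factor $K$, even than the best single arm for the horizon. In their instances the best arm changes infinitely often, which a dominating arm rules out. They also give a two-step example in which using two arms is better than using either one. We borrow from them both the comparison of horizons and the device of placing atoms at widely separated scales. The lower bound of \citet{ACGS17} concerns two particular algorithms.

\textit{Expected maxima.} Bounds on expected maxima by tail integrals, and the ordering of distributions by expected maxima, are classical \citep{LR78,Dow90,DM92}. The two elementary inequalities in Lemma~\ref{lem:basic} are of this type, and we claim no novelty for them or for the factor $1-1/e$ that separates them. For a fixed horizon and known distributions, expected maxima of independent copies give constant-factor approximations to the best selection \citep{KR18,SVY21}.

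\medskip
\noindent\textbf{Main Contributions}: We find the exact minimax number of pulls needed to match the oracle, for every number of arms and every margin. For margins above $\rho$ it is $R(K,\rho)$ times the oracle's horizon, where
\begin{equation}\label{eq:R}
R(K,\rho)=\min\Big\{\sigma(\rho),\ K-\frac{K-1}{\sigma(\rho)}\Big\},
\qquad
\sigma(\rho)=\max\Big\{1,\ \log\frac{\rho}{\rho-1}\Big\},
\end{equation}
with $\sigma(1)=\infty$. The lower bound (Theorem~\ref{thm:lower}) uses sub-Gaussian rewards and applies to policies that are given the dominating arm and its distribution. At $\rho=1$ it shows that, against the optimal oracle, the factor $K$ of \citet{NLB16} survives the dominance assumption in full. The upper bound (Theorem~\ref{thm:upper}) is attained by a deterministic policy that does not know the horizon or the dominating arm. For small margins this policy keeps a constant share of its pulls on arms that it has identified as dominated. Finally, we determine the margin needed for vanishing regret when the dominating arm is exponential-like or polynomial-like and the other arms are arbitrary (Theorems~\ref{thm:exp} and~\ref{thm:poly}).

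\section{Extreme Bandit Setting}
An \textit{instance} consists of $K\ge2$ distributions $F_1,\dots,F_K$ on $[0,\infty)$, each with finite mean and unbounded support. Write $\bar F_k=1-F_k$. The $n$th pull of arm $k$ returns $X^{(k)}_n\sim F_k$, and all rewards are independent. A policy $\pi$ chooses each arm on the basis of the past. It may be randomized and may depend on the horizon. Let $N_k(t)$ be the number of pulls of arm $k$ up to time $t$, and let $\mathcal M_t$ be the largest reward received up to that time. Put
\[
V_t(\pi)=\E_\pi \mathcal M_t,\qquad V_t^*=\sup_\pi V_t(\pi),\qquad v_k(t)=\E\max_{n\le t}X_n^{(k)} .
\]
The supremum is taken separately for each instance and horizon, so $V_t^*$ is the value of the \textit{oracle}.

Following \citet{BLS21}, arm $i^*$ is \textit{dominating} if
\begin{equation}\label{eq:margin}
\min_{k\ne i^*}\ \liminf_{n\to\infty}\frac{v_{i^*}(n)}{v_k(n)}>1 .
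\end{equation}
The left side of \eqref{eq:margin}, which may be infinite, is the \textit{margin}. For $\rho\ge1$, let $\cC(K,\rho)$ be the class of instances that have a dominating arm with margin greater than $\rho$, and whose rewards have a finite moment of some order $p>1$. The order $p$ may depend on the instance. Thus $\cC(K,1)$ expresses the dominance assumption with no further bound on the margin.

\medskip
\noindent\textbf{Matching the Oracle.} Let $r\ge1$. We say that $\pi$ \textit{matches the oracle at price $r$}
\begin{enumerate}
\item in the \textit{weak} sense, if $\displaystyle\liminf_{t\to\infty} V_{\lceil rt\rceil}(\pi)/V_t^*\ge1$;
\item in the \textit{strong} sense, if $\displaystyle\limsup_{t\to\infty}\big(V_t^*-V_{\lceil rt\rceil}(\pi)\big)\le0$.
\end{enumerate}
The strong sense implies the weak one. For $r=1$ these are the two notions of vanishing extremal regret in \citet{BLS21}, with the benchmark $v_{i^*}(t)$ replaced by $V^*_t$. Our first result compares the two benchmarks.

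\begin{theorem}\label{thm:arm}
\textup{(i)} If $\rho>1$, every instance in $\cC(K,\rho)$ satisfies
\[
V^*_t\le v_{i^*}\big(\lceil \sigma(\rho)t\rceil\big)+o(1).
\]
\textup{(ii)} If $\rho\ge1$ and $1\le r<\sigma(\rho)$, some instance in $\cC(K,\rho)$ satisfies $\liminf_{t} v_{i^*}(\lceil rt\rceil)/V_t^*<1$.
\end{theorem}

In words, pulling only the dominating arm has price exactly $\sigma(\rho)$. On the instance in (ii), any policy with $V_t(\pi)/v_{i^*}(t)\to1$ fails to match the oracle at price $r$.

\section{Hedged Max-Mean Algorithm}
Since $\sigma(\rho)\to\infty$ as $\rho\downarrow1$, while round robin has price at most $K$, committing to the dominating arm cannot always be best. Algorithm~\ref{alg} moves between the two rules by means of a weight $w\in[0,1]$.

\begin{algorithm}[h]
\caption{Hedged Max-Mean: $\HMM(w)$}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State $u_t=\log(t+2)$,\quad $m_t=\lceil\log u_t\rceil$,\quad $b_t=\lceil u_t^5\rceil$
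\If{some arm has $N_k(t-1)<b_t$}
\State pull such an arm (a \textit{forced} pull)
\Else
\State let the \textit{leader} $\ell$ maximize the index $W_k(t)$ in \eqref{eq:index}
\State pull an arm $k\neq\ell$ with $N_k(t-1)<wN_\ell(t-1)$ if there is one; otherwise pull $\ell$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textit{Discussion of Algorithm~\ref{alg}:} Ties are resolved in favor of the smallest label. In the long run each other arm receives $w$ pulls for every pull of the leader.

\medskip
\noindent\textit{Index}: Max-Median is derived from the median of the maxima over all subsets of a given size. Since \eqref{eq:margin} concerns expectations, we keep the subsets and use a truncated mean:
\begin{equation}\label{eq:index}
W_k(t)=\binom{b_t}{m_t}^{-1}\sum_{A\subseteq\{1,\dots,b_t\},\ |A|=m_t}\min\Big\{u_t,\ \max_{n\in A}X_n^{(k)}\Big\}.
\end{equation}
As in \citet{BLS21}, sorting suffices to compute the index, because the $i$th largest observation is the maximum of $\binom{b_t-i}{m_t-1}$ subsets.

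\begin{theorem}\label{thm:index}
For every instance in $\cC(K,1)$ and all large $t$,
\[
\PP\big(W_{i^*}(t)\le W_k(t)\text{ for some }k\ne i^*\big)\le K e^{-(\log t)^2}.
\]
\end{theorem}

Identifying the dominating arm therefore takes very few pulls. The price is determined by how the remaining pulls are divided.

\begin{theorem}\label{thm:upper}
Let $\rho\ge1$ and $\sigma=\sigma(\rho)$. On every instance in $\cC(K,\rho)$, in the strong sense,
\begin{enumerate}
\item[\textup{(i)}] $\HMM(0)$ matches the oracle at price $\sigma$, provided $\rho>1$;
\item[\textup{(ii)}] $\HMM(1-1/\sigma)$ matches the oracle at price $K-(K-1)/\sigma$.
\end{enumerate}
\end{theorem}

The first price minus the second equals $(\sigma-1)(\sigma-K+1)/\sigma$. Hence $R(K,\rho)$ is attained with $w=0$ if $\sigma\le K-1$, and with $w=1-1/\sigma$ otherwise.

\section{A Matching Lower Bound}
Our main result is that no other policy has a lower price.

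\begin{theorem}\label{thm:lower}
Let $K\ge2$, $\rho\ge1$ and $1\le r<R(K,\rho)$. There are a distribution $F_1$ and a number $\delta>0$ with the following property. For every policy $\pi$ there are $F_2,\dots,F_K$ such that the instance belongs to $\cC(K,\rho)$, arm $1$ is dominating, $\E\exp\{(X_1^{(k)})^2\}<\infty$ for all $k$, and
\[
\liminf_{t\to\infty}\frac{V_{\lceil rt\rceil}(\pi)}{V_t^*}\le1-\delta .
\]
\end{theorem}

Since $F_1$ is chosen before the policy, the bound does not come from any difficulty in recognizing the dominating arm. Together with Theorem~\ref{thm:upper} it gives a complete answer.

\begin{corollary}\label{cor:main}
Let $r\ge1$. In either the weak or the strong sense, a policy that matches the oracle at price $r$ on all of $\cC(K,\rho)$ exists if and only if $r\ge R(K,\rho)$. In particular, vanishing regret against the oracle is attainable on $\cC(K,\rho)$ if and only if $\rho\ge e/(e-1)$.
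\end{corollary}

\noindent\textbf{Remark:} The construction works as follows. At each of a sequence of scales, and in suitable units, the dominating arm quickly produces the reward $1$ and then improves on it at rate $1$. Its expected maximum at time $s$ is about $1+s$. A competitor produces the reward $h>1$ at rate $\mu$, so its expected maximum is $h(1-e^{-\mu s})$. Once the reward $1$ is in hand, the competitor improves on it at rate $\mu(h-1)$. This rate can be as large as $\log(\rho/(\rho-1))$ while $\rho h(1-e^{-\mu s})\le1+s$ for all $s$. Over a short horizon the oracle takes the reward $1$ and switches to the competitor. A learner is unlikely to see the reward $h$ at all, so it cannot tell which arm, if any, offers it.

\section{The Two Distributions Revisited}
The dominating arm in Theorem~\ref{thm:lower} has an irregular tail. We now let it belong to one of the two families of \citet{BLS21}, and assume nothing about the form of the other arms.

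\subsection{Exponential-like Dominating Arm}
\begin{theorem}\label{thm:exp}
Suppose that arm $i^*$ is dominating and $\bar F_{i^*}(x)\sim ae^{-\lambda x}$ with $a,\lambda>0$. Then $V_t^*-V_t(\HMM(0))\to0$.
\end{theorem}

Here every margin greater than $1$ is enough.

\subsection{Polynomial-like Dominating Arm}
For $\lambda>1$ put
\[
\gamma=1/\lambda,\qquad \kappa=\min_{s>0}\frac{s^\gamma}{1-e^{-s}},\qquad \rho_\lambda=\Gamma(2-\gamma)\,\kappa .
\]

\begin{theorem}\label{thm:poly}
We have $1<\rho_\lambda<e/(e-1)$, and the following hold.
\begin{enumerate}
\item[\textup{(i)}] If $\bar F_{i^*}(x)\sim ax^{-\lambda}$ with $a>0$ and the margin exceeds $\rho_\lambda$, then $V_t^*-V_t(\HMM(0))\to0$.
\item[\textup{(ii)}] Let $1\le\rho<\rho_\lambda$, and consider the instances in $\cC(K,\rho)$ whose dominating arm is arm $1$, with $\bar F_1(x)=x^{-\lambda}$ for $x\ge1$. One of them satisfies $\liminf_t V_t^*/v_1(t)>1$. Moreover, for every policy $\pi$, one of them satisfies $\liminf_t V_t(\pi)/V_t^*<1$.
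\end{enumerate}
\end{theorem}

Thus even an exactly Pareto dominating arm can fall short of the oracle by a constant factor at \textit{every} large horizon. The guarantee of \citet{BLS21} for polynomial-like arms cannot be extended, by any algorithm, to vanishing regret against the oracle with arbitrary dominated competitors.

\section{Numerical Values}
Table~\ref{tab} evaluates \eqref{eq:R}. For comparison, the threshold in Theorem~\ref{thm:poly} at $\lambda=2$ is about $1.39$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\rho$ & $\sigma(\rho)$ & $K=2$ & $K=3$ & $K=5$ & $K=10$\\
\midrule
$1$ & $\infty$ & \textbf{2} & \textbf{3} & \textbf{5} & \textbf{10}\\
$1.01$ & 4.62 & \textbf{1.78} & \textbf{2.57} & \textbf{4.13} & 4.62\\
$1.1$ & 2.40 & \textbf{1.58} & \textbf{2.17} & 2.40 & 2.40\\
$1.25$ & 1.61 & \textbf{1.38} & 1.61 & 1.61 & 1.61\\
$e/(e-1)\approx1.58$ & 1 & 1 & 1 & 1 & 1\\
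\bottomrule
\end{tabular}
\caption{The minimax price $R(K,\rho)$. In the bold entries, hedging is strictly better than committing to the dominating arm.}\label{tab}
\end{table}

\noindent\textbf{Key Observations}
\begin{enumerate}
\item For any fixed $\rho>1$ the price stays bounded as the number of arms grows.
\item With two arms, committing to the dominating arm is suboptimal for every $\rho<e/(e-1)$.
\end{enumerate}

\section{Conclusion}
We determined the minimax price of matching the oracle in extreme bandits with a dominating arm. For $\rho\ge e/(e-1)$, finding that arm solves the problem. For smaller $\rho$ with $\sigma(\rho)\le K-1$, committing to it is still minimax optimal, but regret need not vanish. For $\sigma(\rho)>K-1$, it is strictly better to hedge.

The results are asymptotic, the lower bounds for policies hold along a subsequence of horizons, and the optimal weight depends on $\rho$. We measured the loss in pulls. The exact worst case of the ratio $V_t^*/V_t(\pi)$ at equal horizons is not determined here.

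\appendix
\bigskip
\noindent{\LARGE\bf Appendix}

\section{Preliminaries}
We label the arms so that $i^*=1$; the proofs do not use the tie-breaking rule. Write $x\vee y=\max\{x,y\}$ and
\[
\psi_k(y)=\E\big(X^{(k)}_1-y\big)^+=\int_y^\infty\bar F_k(x)\,dx .
\]
For another integrable variable $Z\ge0$, define $\psi_Z$ and $v_Z$ in the same way. The formula $v_Z(n)=\int_0^\infty(1-\PP(Z\le x)^n)\,dx$ extends $v_Z$ to a nondecreasing concave function of real $n\ge0$ with $v_Z(0)=0$. We also use the standard estimate
\begin{equation}\label{eq:poisson}
0\le e^{-nq}-(1-q)^n\le nq^2e^{-nq}\le q\qquad(0\le q\le1,\ n=1,2,\dots).
\end{equation}

\subsection{Expected Maxima and Expected Excesses}
\begin{lemma}\label{lem:basic}
Let $y\ge0$.
\begin{enumerate}
\item[\textup{(a)}] For every policy, $V_T(\pi)\le y+\sum_k\E[N_k(T)]\,\psi_k(y)$. In particular, $v_k(n)\le y+n\psi_k(y)$.
\item[\textup{(b)}] If $q=\bar F_k(y)$ and $s>0$, then $v_k(\lceil s/q\rceil)\ge(1-e^{-s})\big(y+\psi_k(y)/q\big)$.
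\end{enumerate}
\end{lemma}
\begin{proof}
For (a), bound the maximum by $y$ plus the sum of the excesses over $y$, and condition each excess on the past. For (b), one of $\lceil s/q\rceil$ rewards exceeds $y$ with probability at least $1-e^{-s}$. Given this event, the first such reward has mean $y+\psi_k(y)/q$.
\end{proof}

\begin{lemma}\label{lem:excess}
If the margin exceeds $\rho\ge1$, there is $c_0\in(0,\sigma(\rho))$ such that $\psi_k(y)\le c_0\psi_1(y)$ for all $k\ge2$ and all large $y$.
\end{lemma}
\begin{proof}
Take $\rho'$ strictly between $\rho$ and the margin, and let $c=\log(\rho'/(\rho'-1))$. Then $c<\sigma(\rho)$ and $\rho'(1-e^{-c})=1$. Let $q=\bar F_k(y)$ and $n=\lceil c/q\rceil$. As $y\to\infty$ we have $q\to0$ and $n\to\infty$. For large $y$, Lemma~\ref{lem:basic} therefore gives
\[
y+\psi_k(y)/q\le\rho'v_k(n)\le v_1(n)\le y+n\psi_1(y).
\]
Hence $\psi_k(y)\le(c+q)\psi_1(y)$, and any $c_0\in(c,\sigma(\rho))$ works.
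\end{proof}

\begin{lemma}\label{lem:compare}
Let $Z\ge0$ be integrable. If $\psi_k(y)\le\psi_Z(y)$ for all $k=1,\dots,K$ and all large $y$, then $V_t^*\le v_Z(t)+o(1)$.
\end{lemma}
\begin{proof}
Suppose the inequalities hold for $y\ge y_0\ge0$. Let $Y_n$ be the maximum of $n$ independent copies of $Z$, independent of the rewards, with $Y_0=0$. Put $f_n(y)=\E(y\vee Y_n)$. For $y\ge y_0$ and every $k$,
\[
\E f_n\big(y\vee X_1^{(k)}\big)=f_n(y)+\E\psi_k(y\vee Y_n)\le f_n(y)+\E\psi_Z(y\vee Y_n)=f_{n+1}(y).
\]
So $f_{t-s}(y_0\vee\mathcal M_s)$, $s=0,\dots,t$, with $\mathcal M_0=0$, is a supermartingale under every policy. It follows that
\[
V_t^*\le f_t(y_0)\le v_Z(t)+y_0\,\PP(Z\le y_0)^t .
\]
The last term tends to zero because $\psi_Z(y_0)\ge\psi_1(y_0)>0$.
\end{proof}

\subsection{A Coupling}
\begin{lemma}\label{lem:couple}
Let $A$ be a set with $\PP(X_1^{(k)}\in A)\le q$ for all $k\ge2$. Form a \emph{reference} instance, possibly with bounded supports, by replacing with $0$ every reward of the arms $k\ge2$ that lies in $A$. Run a policy for $T$ steps on both instances, with the same underlying rewards and randomization. Outside an event of probability at most $q\,\E_{\rm ref}[T-N_1(T)]$, the two runs coincide and no reward in $A$ is drawn from an arm $k\ge2$.
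\end{lemma}
\begin{proof}
In the reference run, each pull of an arm $k\ge2$ uses a fresh underlying reward, which lies in $A$ with conditional probability at most $q$. The expected number of times this happens is at most $q\,\E_{\rm ref}[T-N_1(T)]$. If it never happens, the runs coincide.
\end{proof}

\section{Proofs of Main Results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For $c>1$ let $R_c=\min\{c,K-(K-1)/c\}$. Since $R(K,\rho)>1$, we have $\sigma(\rho)=\log(\rho/(\rho-1))\in(1,\infty]$, and $R_c\to R(K,\rho)$ as $c\uparrow\sigma(\rho)$. Fix $c\in(1,\sigma(\rho))$ and $\theta\in(0,1)$ with $r<\theta R_c$. Steps 1--3 use only $1<c<\sigma(\rho)$.

\smallskip
\noindent\textit{Step 1: the instances.} Put
\[
\rho'=\frac1{1-e^{-c}}>\rho,\qquad \mu=e^c-1-c,\qquad h=1+\frac c\mu=\frac{e^c-1}{\mu}.
\]
The inequality $e^{c-\mu s}\ge1+c-\mu s$ gives
\begin{equation}\label{eq:tangent}
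\rho'h\,(1-e^{-\mu s})=\frac{e^c-e^{c-\mu s}}{\mu}\le1+s\qquad(s\ge0).
\end{equation}
Let $a_j=j!$. Choose integers $n_j$ with
\[
n_1\ge2(1+\mu),\qquad n_{j+1}\ge(j+1)^4n_j,\qquad \sum_j \exp(h^2a_{j+1}^2)/n_j<\infty .
\]
Comparison with a geometric series gives
\begin{equation}\label{eq:sums}
\sum_{i\ge j}\frac1{n_i}\le\frac2{n_j},\qquad
\sum_{i>j}\frac{a_i}{n_i}\le\frac{2a_{j+1}}{n_{j+1}}=o\Big(\frac{a_j}{n_j}\Big).
\end{equation}
Given sets $S_1,S_2,\ldots\subseteq\{2,\dots,K\}$, define the arms as follows.
\begin{itemize}
\item For each $j\ge1$, arm $1$ takes the value $a_{j+1}$ with probability $1/((j+1)n_j)$.
\item For each $j$ with $k\in S_j$, arm $k$ takes the value $ha_j$ with probability $\mu/n_j$. We call this its \textit{atom of level $j$}.
\end{itemize}
All remaining mass is at $0$. By \eqref{eq:sums} these are probability distributions, and the choice of $n_j$ gives the required exponential moments. We always take $S_j=\{2,\dots,K\}$ for odd $j$, so all supports are unbounded. The distribution $F_1$ does not depend on the sets. Below, $o(1)$ refers to $j\to\infty$ and is uniform over the choice of the sets.

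\smallskip
\noindent\textit{Step 2: the margin is at least $\rho'$.} Let $n_j/j^2\le n<n_{j+1}/(j+1)^2$, and put $s=n/n_j$. These ranges cover all large $n$, and the estimates in this step are uniform over each range.

Arm $1$ takes the value $a_j$ with probability $1/(jn_{j-1})$, and $n/(jn_{j-1})\ge j$. Since $a_{j+1}-a_j=ja_j$,
\[
v_1(n)/a_j\ge1-e^{-j}+j\big(1-e^{-s/(j+1)}\big).
\]
The last term increases with $s$ and converges to $s$ uniformly on bounded sets. Therefore
\begin{equation}\label{eq:v1}
v_1(n)/a_j\ge1+\min\{s,\rho'h\}-o(1).
\end{equation}
Now let $k\ge2$. The atoms of level below $j$ contribute at most $ha_{j-1}=ha_j/j$ to $v_k(n)$. By \eqref{eq:sums}, those of level above $j$ contribute at most $nh\mu\sum_{i>j}a_i/n_i\le2h\mu a_j/(j+1)$. Using \eqref{eq:poisson} for level $j$, we obtain
\[
v_k(n)/a_j\le h(1-e^{-\mu s})+o(1).
\]
By \eqref{eq:tangent}, $\rho'h(1-e^{-\mu s})\le1+\min\{s,\rho'h\}$. Hence $\rho'v_k(n)\le v_1(n)+o(a_j)=(1+o(1))v_1(n)$. Every instance of Step 1 therefore lies in $\cC(K,\rho)$, with arm $1$ dominating.

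\smallskip
\noindent\textit{Step 3: the oracle and the excesses.} Fix $\tau\in(0,1)$ and let $t=\lfloor\tau n_j\rfloor$. By \eqref{eq:v1},
\begin{equation}\label{eq:or1}
V_t^*/a_j\ge v_1(t)/a_j\ge1+\tau-o(1).
\end{equation}
If $k\in S_j$, the oracle can pull arm $1$ for $\lceil n_j/j^2\rceil=o(t)$ steps and arm $k$ for the rest. It sees $a_j$ with probability at least $1-e^{-j}$, and $ha_j$ with probability at least $1-e^{-\mu\tau}-o(1)$. Since $h-1=c/\mu$,
\begin{equation}\label{eq:or2}
V_t^*/a_j\ge1+\frac c\mu(1-e^{-\mu\tau})-o(1)\ge1+c\tau-\frac{c\mu\tau^2}2-o(1)\qquad\text{if }S_j\ne\emptyset .
\end{equation}
For large $j$ the atoms of level below $j$ are smaller than $a_j$. Thus \eqref{eq:sums} also gives
\begin{equation}\label{eq:psi}
\psi_1(a_j)\le(1+o(1))\frac{a_j}{n_j},\qquad
\psi_k(a_j)=\big(c\,\one\{k\in S_j\}+o(1)\big)\frac{a_j}{n_j}\quad(k\ge2).
\end{equation}

\smallskip
\noindent\textit{Step 4: choosing the sets.} Put $C=2c\mu r^2$, and fix $\tau\in(0,1)$ with $4C\tau\le1-\theta$. Given $\pi$, we choose $S_j$ for even $j$ by induction. Let $t=\lfloor\tau n_j\rfloor$ and $T=\lceil rt\rceil$. For all but finitely many $j$ we have $t\geq 1$ and $T/t<\theta R_c$. For the exceptional even $j$, put $S_j=\emptyset$.

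Otherwise consider the reference instance in which the arms $k\ge2$ have only their atoms of level below $j$. It is determined by the earlier choices. Let $x_k=\E_{\rm ref}N_k(T)/t$, where $\pi$ is run with horizon $T$. Then $\sum_kx_k<\theta R_c$. We claim that
\begin{equation}\label{eq:LP}
x_1<\theta\qquad\text{or}\qquad x_1+cx_k<\theta c\ \text{ for some }k\ge2 .
\end{equation}
Suppose not. Since $x_1<\theta R_c\le\theta c$, we then have $x_1\in[\theta,\theta c]$ and
\[
\sum_kx_k\ge x_1+(K-1)(\theta-x_1/c).
\]
The right side is affine in $x_1$. At the two endpoints it equals $\theta(K-(K-1)/c)$ and $\theta c$, so it is at least $\theta R_c$. This contradiction proves \eqref{eq:LP}.

If $x_1<\theta$, put $S_j=\emptyset$ and $\beta=1$. Otherwise put $S_j=\{k\}$, for an arm $k$ as in \eqref{eq:LP}, and $\beta=c$. In both cases the variable $Q=N_1(T)+c\sum_{k\in S_j}N_k(T)$ satisfies
\[
\E_{\rm ref}Q<\theta\beta t,\qquad 0\le Q\le cT .
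\]

\smallskip
\noindent\textit{Step 5: the loss.} Consider the instance defined by all these choices, and let $j$ be large and even. Apply Lemma~\ref{lem:couple} with $A=\{ha_i:i\ge j\}$ and $q=2\mu/n_j$. This gives
\[
\frac{\E Q}{n_j}\le\frac{\theta\beta t}{n_j}+\frac{cT}{n_j}\cdot\frac{2\mu T}{n_j}\le\theta\beta\tau+C\tau^2+o(1).
\]
By Lemma~\ref{lem:basic}(a) with $y=a_j$, and by \eqref{eq:psi},
\[
V_T(\pi)/a_j\le1+\theta\beta\tau+C\tau^2+o(1).
\]
On the other hand, \eqref{eq:or1} and \eqref{eq:or2} give
\[
V_t^*/a_j\ge1+\beta\tau-C\tau^2-o(1).
\]
The main term of the second bound is at most $1+c$. It exceeds the main term of the first by $(1-\theta)\beta\tau-2C\tau^2\ge(1-\theta)\tau/2$. The theorem follows with $\delta=(1-\theta)\tau/(2+2c)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:arm}}]
(i) Write $\sigma=\sigma(\rho)$. Let $J$ take values in $\{\lfloor\sigma\rfloor,\lceil\sigma\rceil\}$, have mean $\sigma$, and be independent of the rewards. Put $Z=\max_{n\le J}X_n^{(1)}$. Since $J\ge1$, we have $\psi_Z\ge\psi_1$. Also $\PP(Z>x)\sim\sigma\bar F_1(x)$, so $\psi_Z(y)\sim\sigma\psi_1(y)$. By Lemma~\ref{lem:excess}, $\psi_Z(y)\ge\psi_k(y)$ for all $k$ and all large $y$. With independent copies $J_1,\dots,J_t$ of $J$, Lemma~\ref{lem:compare} and Jensen's inequality give
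\[
V_t^*\le\E v_1(J_1+\dots+J_t)+o(1)\le v_1(\lceil\sigma t\rceil)+o(1).
\]

(ii) Use Steps 1--3 of the preceding proof with $c\in(r,\sigma(\rho))$ and $S_j=\{2,\dots,K\}$ for every $j$. At $t=\lfloor\tau n_j\rfloor$, Lemma~\ref{lem:basic}(a) and \eqref{eq:psi} give $v_1(\lceil rt\rceil)/a_j\le1+r\tau+o(1)$. Compare this with \eqref{eq:or2}, for $\tau$ so small that $c\mu\tau/2<c-r$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:index}}]
We have $v_k(m_t)-m_t\psi_k(u_t)\le\E W_k(t)\le v_k(m_t)$. The moment assumption gives
\[
m_t\psi_1(u_t)\le m_tu_t^{1-p}\,\E\big(X_1^{(1)}\big)^p\to0 .
\]
Since $v_1(m)\to\infty$, condition \eqref{eq:margin} implies $v_1(m)-v_k(m)\to\infty$ for $k\ge2$. Hence $\E W_1(t)\ge\E W_k(t)+2$ for all $k\ge2$ and all large $t$.

We use the following inequality of \citet[Section 5]{Hoe63}. If $U$ is a U-statistic of order $m$, based on $b$ i.i.d.\ observations, with kernel in $[0,u]$, then each of $\PP(U-\E U\ge x)$ and $\PP(U-\E U\le-x)$ is at most $\exp(-2\lfloor b/m\rfloor x^2/u^2)$. For $U=W_k(t)$, $x=1$ and large $t$, this bound is at most $e^{-(\log t)^2}$. Take a union bound over the lower deviation of $W_1(t)$ and the upper deviations of the other indices.
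\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $w\in[0,1]$ and $r=1+(K-1)w$. Let $\alpha=0$ or $0<\alpha<w$, and put
\[
Z=X_1^{(1)}\vee\Big(B\max_{k\ge2}X_1^{(k)}\Big),
\]
where $B$ is an independent Bernoulli variable with mean $\alpha$. We first show that, on every instance in $\cC(K,1)$,
\begin{equation}\label{eq:alg}
V_{\lceil rt\rceil}(\HMM(w))\ge v_Z(t)-o(1).
\end{equation}

Fix $0<\varepsilon<1-1/p$. Put $T=\lceil rt\rceil$, $D=\lceil t^\varepsilon\rceil$ and $t'=t-KD$. Take $t$ so large that $b_T\le D$ and $t'>0$. Formula \eqref{eq:index} defines $W_k(s)$ whether or not the rewards in it have been observed. Let $G$ be the event that arm $1$ has the strictly largest index at every time $s>D$. By Theorem~\ref{thm:index}, $\PP(G^c)$ decreases faster than any power of $t$.

Suppose $G$ occurs. The last pull of an arm $k\ge2$ up to time $T$ is made by time $D$, or is forced, or is made when $N_k<wN_1$. In each case $N_k(T)\le wN_1(T)+D$. Summing over the arms gives $T\le rN_1(T)+(K-1)D$, so
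\[
N_1(T)\ge t-(K-1)D=t'+D>D .
\]
The last pull of arm $1$ is therefore made after time $D$ and is not forced. At that moment every other arm had at least $w(N_1(T)-1)$ pulls. Thus, on $G$,
\[
N_1(T)\ge t',\qquad N_k(T)\ge wt'\quad(k\ge2).
\]

Let $S$ be an independent binomial variable with parameters $t'$ and $\alpha$. Let $Y$ be the largest among the first $t'$ rewards of arm $1$ and the first $S$ rewards of each other arm. Then $Y$ is distributed as the maximum of $t'$ independent copies of $Z$, and $\E Y^p=O(t)$. On $G'=G\cap\{S\le wt'\}$ we have $\mathcal M_T\ge Y$. The probability that $S>wt'$ is zero or exponentially small in $t$. By H\"older's inequality,
\[
V_T(\HMM(w))\ge\E Y-(\E Y^p)^{1/p}\big(1-\PP(G')\big)^{1-1/p}=v_Z(t')-o(1).
\]
By concavity, $v_Z(t)-v_Z(t')\le(KD/t)\,v_Z(t)=O(t^{\varepsilon-1+1/p})=o(1)$. This proves \eqref{eq:alg}.

(i) For $w=\alpha=0$, \eqref{eq:alg} reads
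\begin{equation}\label{eq:commit}
V_t(\HMM(0))\ge v_1(t)-o(1).
\end{equation}
Combine this with Theorem~\ref{thm:arm}(i).

(ii) Let $w=1-1/\sigma$, so that $r=K-(K-1)/\sigma$, and take $c_0<\sigma$ from Lemma~\ref{lem:excess}. Since $w+1/c_0>1$, we can choose $\alpha$ as above with $\alpha+1/c_0>1$. For $k\ge2$ we have $\PP(Z>x)\ge\bar F_1(x)+\alpha F_1(x)\bar F_k(x)$. Hence, for large $y$,
\[
\psi_Z(y)\ge\psi_1(y)+\alpha F_1(y)\psi_k(y)\ge\big(1/c_0+\alpha F_1(y)\big)\psi_k(y)\ge\psi_k(y).
\]
Also $\psi_Z\ge\psi_1$. Lemma~\ref{lem:compare} and \eqref{eq:alg} complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}}]
It suffices to prove that
\begin{equation}\label{eq:icx}
\psi_k(y)\le\psi_1(y)\qquad\text{for all $k\ge2$ and all large $y$.}
\end{equation}
Indeed, $\E(X_1^{(k)})^p=p(p-1)\int_0^\infty y^{p-2}\psi_k(y)\,dy$ for $p>1$. So under \eqref{eq:icx} the other arms inherit a finite moment of order $p>1$ from arm $1$, and the instance is in $\cC(K,1)$. The conclusion then follows from \eqref{eq:commit} and Lemma~\ref{lem:compare} with $Z=X_1^{(1)}$.

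Choose $s>0$ and $\theta\in(0,1)$ so that the margin exceeds $1/(\theta(1-e^{-s}))$. Let $q=\bar F_k(y)$. Since $v_1(n)\sim\lambda^{-1}\log n$ \citep[Section 4.1]{BLS21}, Lemma~\ref{lem:basic}(b) gives $y+\psi_k(y)/q\le\theta\lambda^{-1}\log(1/q)$ for large $y$. Therefore
\[
\psi_k(y)\le\sup_{q>0}\,q\big(\theta\lambda^{-1}\log(1/q)-y\big)=\theta\lambda^{-1}e^{-1-\lambda y/\theta}.
\]
Since $\psi_1(y)\sim a\lambda^{-1}e^{-\lambda y}$ and $\theta<1$, this proves \eqref{eq:icx}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:poly}}]
The minimum defining $\kappa$ is attained at some $s_*>0$, because the ratio tends to infinity at both $0$ and $\infty$. Taking $s=1$ and using $\Gamma(2-\gamma)<1$ gives $\rho_\lambda<e/(e-1)$. The function $x\mapsto(1-\gamma)(s_*/x)^\gamma$ is decreasing and has average $1$ on $(0,s_*)$. Chebyshev's integral inequality therefore gives
\[
\Gamma(2-\gamma)s_*^\gamma>\int_0^{s_*}(1-\gamma)(s_*/x)^\gamma e^{-x}\,dx\ge1-e^{-s_*},
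\]
so $\rho_\lambda>1$.

\smallskip
(i) As in the preceding proof, it suffices to check \eqref{eq:icx}. That condition is unchanged by a common rescaling of the rewards, so we may take $a=1$. Then $v_1(n)\sim\Gamma(1-\gamma)n^\gamma$ \citep[Section 4.2]{BLS21} and $\psi_1(y)\sim y^{1-\lambda}/(\lambda-1)$. Choose $\theta\in(0,1)$ so that the margin exceeds $\rho_\lambda/\theta$. With $q=\bar F_k(y)$ and $s=s_*$, Lemma~\ref{lem:basic}(b) gives, for large $y$,
\[
y+\frac{\psi_k(y)}q\le\frac{\theta}{\rho_\lambda}\,\Gamma(1-\gamma)\,\kappa\,q^{-\gamma}=\frac{\theta q^{-\gamma}}{1-\gamma}.
\]
Hence
\[
\psi_k(y)\le\sup_{q>0}\Big(\frac{\theta q^{1-\gamma}}{1-\gamma}-qy\Big)=\theta^\lambda\frac{y^{1-\lambda}}{\lambda-1},
\]
which proves \eqref{eq:icx}.

\smallskip
(ii) \textit{The instances.} Fix $\theta\in(1,\rho_\lambda/\rho)$, and define $H$ and $\eta>0$ by
\[
H=\frac\theta{1-\gamma}=1+\frac1{\lambda-1}+2\eta .
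\]
Let $L\ge2$ be an integer and put $z_j=L^{j\gamma}$. Given an infinite set $\mathcal J$ of positive integers, called levels, let each arm $k\ge2$ take the value $Hz_j$ with probability $L^{-j}$ for $j\in\mathcal J$, and the value $0$ otherwise. All moments of order less than $\lambda$ are finite. With $s_j=nL^{-j}$,
\[
n^{-\gamma}v_k(n)\le H\sum_{j\ge1}s_j^{-\gamma}\big(1-(1-L^{-j})^n\big).
\]
At most one $s_j$ lies in $[L^{-1/2},L^{1/2})$. By \eqref{eq:poisson}, its term is at most $1/\kappa+o(1)$ as $n\to\infty$. Each other term is at most $\min\{s_j^{-\gamma},s_j^{1-\gamma}\}$, so together they contribute at most
\[
\varepsilon_L=\frac{L^{-\gamma/2}}{1-L^{-\gamma}}+\frac{L^{-(1-\gamma)/2}}{1-L^{-(1-\gamma)}} .
\]
The margin is thus at least $\Gamma(1-\gamma)/(H/\kappa+H\varepsilon_L)$, which tends to $\rho_\lambda/\theta>\rho$ as $L\to\infty$. Fix $L$ so that all these instances lie in $\cC(K,\rho)$.

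\smallskip
\noindent\textit{The oracle.} We claim that there is $\delta>0$, not depending on $\mathcal J$, such that
\begin{equation}\label{eq:gain}
V_t^*\ge v_1(t)+\delta z_j\qquad\text{for all large $j\in\mathcal J$ and all }L^j\le t\le L^{j+1}.
\end{equation}
Let $0<\tau\le1/2$ and $d=\lfloor\tau L^j\rfloor$. Pull arm $1$ for $t-d$ steps and call the maximum $Y$. Use the last $d$ steps on arm $2$ if $z_j<Y\le(1+\eta)z_j$, and on arm $1$ otherwise. When $Y$ is in this interval, the conditional expected improvement from arm $2$ is at least
\[
\Big(\frac1{\lambda-1}+\eta\Big)z_j\big(1-e^{-dL^{-j}}\big).
\]
The improvement from staying with arm $1$ would be at most $d\psi_1(z_j)\le\tau z_j/(\lambda-1)$. Fix $\tau$ so small that the difference is at least $\eta\tau z_j/2$ for all large $j$. By \eqref{eq:poisson}, $Y$ lies in the interval with probability $e^{-s(1+\eta)^{-\lambda}}-e^{-s}+o(1)$, where $s=(t-d)L^{-j}\in[1/2,L]$. This probability is bounded away from zero, which proves \eqref{eq:gain}. Taking $\mathcal J=\{1,2,\dots\}$ gives $\liminf_tV_t^*/v_1(t)>1$.

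\smallskip
\noindent\textit{An arbitrary policy.} Let $\varepsilon=\min\{1,\delta/(4H)\}$. Given $\pi$, we build $\mathcal J$ inductively from the squares $j=i^2$. For odd $i$, include $j$. For even $i$, put $t=L^j$ and $N=t-N_1(t)$, and take as reference the instance that has only the levels already included. Include $j$ if and only if $\E_{\rm ref}N<\varepsilon t$.

Consider the resulting instance as $i\to\infty$ through even values. Since the gaps between squares tend to infinity, the rewards of level below $j$ have size $o(z_j)$. Rewards of level above $j$ are drawn by time $t$ with probability $o(1)$, and their expected sum is at most
\[
tH\sum_{l\ge(i+1)^2}L^{-l(1-\gamma)}=o(z_j).
\]

Suppose $j\in\mathcal J$. By Lemma~\ref{lem:couple} with $q=2L^{-j}$, a reward of level $j$ is drawn with probability at most $2\varepsilon$. Using \eqref{eq:gain},
\[
V_t(\pi)\le v_1(t)+2\varepsilon Hz_j+o(z_j)\le V_t^*-\delta z_j/2+o(z_j).
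\]

Suppose $j\notin\mathcal J$. Lemma~\ref{lem:couple} gives $\E N\ge\varepsilon t-o(t)$. Since $N\le t$, it follows that $\PP(N\ge\varepsilon t/3)\ge\varepsilon/2$ for large $i$. Let $Y$ now be the largest reward that the policy draws from arm $1$, or $0$ if there is none. Then $V_t(\pi)\le\E Y+o(z_j)$. With $b=(4/\varepsilon)^\gamma$ we have $\PP(Y>bz_j)\le t(bz_j)^{-\lambda}=\varepsilon/4$, and so
\[
\PP\big(N\ge\varepsilon t/3,\ Y\le bz_j\big)\ge\varepsilon/4 .
\]
Given the history up to time $t$, the unused rewards of arm $1$ are i.i.d.\ with distribution $F_1$. On the displayed event, one of the next $N$ of them exceeds $2bz_j$ with conditional probability at least $1-\exp(-\varepsilon(2b)^{-\lambda}/3)$. These $N$ rewards, together with those already drawn, are the first $t$ rewards of arm $1$. Hence $v_1(t)-\E Y\ge\delta'z_j$ for a constant $\delta'>0$, and
\[
V_t(\pi)\le V_t^*-\delta'z_j+o(z_j).
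\]

In both cases the policy loses a constant multiple of $z_j$. Since $V_t^*\le\sum_kv_k(t)=O(z_j)$, we conclude that $\liminf_tV_t(\pi)/V_t^*<1$.
\end{proof}

\end{document}
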